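# Approximation Error of the Linear Ensemble Methods Combining Ideal Hinge-Loss Multi-class SVMs

Claude

*Autonomous unpublished manuscript*

**Running Title:** Approximation error of linear ensembles of M-SVMs

**Keywords:** multi-class support vector machines, ensemble methods, class posterior probability estimates, approximation error, lower bounds

**Mathematics Subject Classification:** 68T10, 62G08

## Abstract

Guermeur proposed to estimate the class posterior probabilities by combining multi-class support vector machines through a multivariate linear model. We study how accurate this scheme can be when each machine minimizes exactly a cost-weighted hinge risk. The criterion is the Kullback-Leibler error, in the worst case over the $Q$-category problems whose posterior probabilities are at least $Q^{-2}$. The costs and the combiner are tuned to each problem. As $Q$ grows, the three classical machines behave very differently. With those of Crammer and Singer, the best error over all ensemble sizes is $\ln\ln Q-1+o(1)$. With $N$ machines of Lee, Lin, and Wahba, the error vanishes if and only if $N\ln Q/Q\to\infty$. No nonlinear combiner lowers this threshold, whereas the error of a convex combination diverges whenever $N=o(Q)$. With the model of Weston and Watkins, one machine suffices for the error to vanish.

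## 1 Introduction

A hinge loss is designed to produce decisions, and its minimizer retains only part of the information on the class posterior probabilities [1, 4]. Guermeur [5] proposed to recover these probabilities from several multi-class support vector machines (M-SVMs). Their outputs go through a polytomous logistic regression, and then through a multivariate linear model (MLM). He proved that the resulting linear ensemble method (LEM) asymptotically reaches the smallest error available in the model, and he bounded the capacity of the model. The size of this smallest error, the *approximation error*, was left open. He also conjectured that a good combiner should often be richer than a convex combination, but poorer than a neural network.

The closest earlier work estimates probabilities by varying the misclassification costs. The bi-class case is treated in [6, 10]. The multi-class method of [14] uses a grid of weights whose size is exponential in the number $Q$ of categories. The methods of [11] and [16] use numbers of bi-class machines which are respectively quadratic and linear in $Q$. These multi-class methods rely on nonlinear decoding and do not tell what an LEM can achieve. The risk minimizers of individual M-SVMs are described in [7, 8, 12].

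This article studies the approximation error of the cross-entropy LEM for the three classical 1-norm M-SVMs, taken at the population level and with freely chosen costs. The posterior probabilities are assumed to be at least $Q^{-2}$. Our main lower bound concerns the machine of Crammer and Singer (CS) [2]: no number of machines brings the worst-case error below $\ln\ln Q-1-o(1)$, and the constant $-1$ is exact. For the machine of Lee, Lin, and Wahba (LLW) [7], a counting argument shows that any combiner needs of the order of $Q/\ln Q$ machines. We construct an LEM that attains this order, and prove that convex combinations cannot. For the machine of Weston and Watkins (WW) [13], we construct costs with which one post-processed machine has an error tending to zero as $Q$ grows. To our knowledge, these are the first bounds on the approximation error of the scheme of [5].

Section 2 defines the machines and the combiners. Section 3 states the results, and Section 4 discusses their scope. Section 5 concludes. All proofs are deferred to the appendix.

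## 2 Multi-class support vector machines and their combinations

### 2.1 Theoretical framework

Let $Q\geqslant3$ and let $(X,Y)$ be a random pair with $Y\in[\![1,Q]\!]$. We denote by $U_Q$ the probability simplex of $\mathbb R^Q$, by $t_1,\dots,t_Q$ its vertices and by $u$ its centre. The posterior vector is $p=p(X)=(P(k\mid X))_k$, and $p(A)=\sum_{k\in A}p_k$ for a set $A$ of categories. Only the law of $p$ matters below, and any law on $U_Q$ is obtained by taking $X=p$.

Let $\mathcal P_Q$ be the set of problems such that $\min_kp_k\geqslant Q^{-2}$ almost surely. Any problem enters $\mathcal P_Q$ if its label is replaced by a uniform one with probability $1/Q$. The Kullback-Leibler divergence is written $D$, and $K$ denotes a sufficiently large absolute constant.

### 2.2 Ideal machines

A *cost matrix* is a matrix $(c_{yk})$ with $c_{yy}=0$ and $c_{yk}>0$ for $k\neq y$. In the generic 1-norm learning problem of [5, Problem 1], it amounts to weighting the slack variable $\xi_{ik}$ by $c_{y_ik}$.

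**Definition 1 (Ideal M-SVM)** *Let $w_y=\sum_kc_{yk}$. The output of an ideal machine is a minimizer, over the vectors $h\in\mathbb R^Q$ with $\sum_kh_k=0$, of its conditional risk:*

$$\begin{aligned}
\text{CS:}\quad&\sum_yp_yw_y\max_{k\neq y}(1-h_y+h_k)_+,\\
\text{LLW:}\quad&\sum_{y,k}p_yc_{yk}\Big(h_k+\frac1{Q-1}\Big)_+,\\
\text{WW:}\quad&\sum_{y,k}p_yc_{yk}(1-h_y+h_k)_+.
\end{aligned}$$

The first two machines are described by a known result [7, 8].

**Proposition 1** *Suppose that all the components of $p$ are positive.*

1. *If $l$ is the only minimizer of $k\mapsto\sum_yp_yc_{yk}$, the LLW machine outputs $\frac Q{Q-1}(t_l-u)$.*
2. *If $w_lp_l>\sum_{k\neq l}w_kp_k$, the CS machine outputs $t_l-u$. If the opposite strict inequality holds for all $l$, it outputs $0$.*

We say accordingly that the machine *votes* for $l$, or *abstains*. The remaining cases are called *ties*.

### 2.3 Combiners and approximation error

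In [5], the output $h^{(j)}$ of machine $j$ is post-processed into the vector $g^{(j)}\in U_Q$ proportional to $(\exp(a_{jk}h^{(j)}_k+b_{jk}))_k$. By Propositions 3 and 4 of [5], the MLM then computes

$$F=\sum_{j=1}^N\Theta_jA_jg^{(j)},\tag{1}$$

where $\Theta\in U_N$ and the columns of the matrices $A_j$ belong to $U_Q$. We compare three families of combiners:

- MLM, the maps (1), with arbitrary parameters $a_{jk}$, $b_{jk}$, $\Theta$ and $A_j$;
- cvx, the convex combinations, for which each $A_j$ is the identity;
- all, the measurable maps from $(h^{(1)},\dots,h^{(N)})$ to $U_Q$.

**Definition 2 (Worst-case approximation error)** *For a type $T$ of machine and a family $\mathcal F$ of combiners,*

$$\mathcal E^T_{\mathcal F}(N,Q)=\sup_{P\in\mathcal P_Q}\ \inf\ \mathbb E_X\big[D(p\,\|\,F)\big],$$

*where the infimum is over $F\in\mathcal F$ and over the cost matrices of $N$ ideal machines of type $T$. Outputs which are not unique are chosen in the least favourable way.*

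Thus $\mathcal E^T_{\rm all}\leqslant\mathcal E^T_{\rm MLM}\leqslant\mathcal E^T_{\rm cvx}\leqslant\ln Q$. Our lower bounds do not exploit the last convention. They use laws of $p$ having a density, so that ties have probability zero for all costs.

## 3 Approximation error of the linear ensemble methods

### 3.1 Machines of Crammer and Singer

**Theorem 1 (Limit of the linear combinations of CS machines)** *There is a sequence $\varepsilon_Q\to0$ such that*

$$\forall N\geqslant1,\quad\mathcal E^{\rm CS}_{\rm MLM}(N,Q)\geqslant\ln\ln Q-1-\varepsilon_Q,\tag{2}$$

$$\forall N\geqslant Q\ln Q,\quad\mathcal E^{\rm CS}_{\rm cvx}(N,Q)\leqslant\ln\ln Q-1+\varepsilon_Q.\tag{3}$$

*Inequality (2) still holds if each post-processing is an arbitrary map with values in $U_Q$.*

**Remark 1** The obstruction comes from the linearity of the combiner. With $w_k=(1-s)/s$ and the other weights equal to $1$, a CS machine votes for $k$ exactly when $p_k>s$. Enough machines therefore determine $p$ to any accuracy. However, when the posterior mass is spread over many orders of magnitude, every machine rarely votes for one of the more probable categories, and an average cannot amplify these rare votes.

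### 3.2 Machines of Lee, Lin, and Wahba

**Theorem 2 (The MLM compared with all combiners)** *For all $N\geqslant1$ and $Q\geqslant3$,*

$$\mathcal E^{\rm LLW}_{\rm all}(N,Q)\geqslant\max\Big\{\ln\frac Q{N\ln Q}-5,\ \frac1{72}Q^{-2N/(Q-1)}\Big\},\tag{4}$$

$$\mathcal E^{\rm LLW}_{\rm MLM}(N,Q)\leqslant\ln\Big(1+\frac{KQ}{N\ln Q}\Big)+KQ^{-1/9}.\tag{5}$$

Inequality (4) follows from standard quantization arguments, since one vote carries at most $\ln Q$ nats. The main point is that the MLM can use a constant fraction of this information. In our construction, a vote for a rare category is a code word, which $A_j$ decodes into a sample of size proportional to $\ln Q$. A convex combination cannot do this.

**Theorem 3 (Convex combinations)** *For $Q\geqslant3$ and $1\leqslant N\leqslant Q$,*

$$-7\leqslant\mathcal E^{\rm LLW}_{\rm cvx}(N,Q)-\ln\frac Q{N\ln(eQ/N)}\leqslant2.$$

**Corollary 1** *Let $Q\to\infty$ and $N=N(Q)$. Each of $\mathcal E^{\rm LLW}_{\rm MLM}$ and $\mathcal E^{\rm LLW}_{\rm all}$ tends to $0$ if and only if $N\ln Q/Q\to\infty$. If $N=o(Q)$, then $\mathcal E^{\rm LLW}_{\rm cvx}$ tends to infinity.*

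### 3.3 Machine of Weston and Watkins

**Theorem 4 (A single WW machine)** *For all $Q\geqslant3$,*

$$\mathcal E^{\rm WW}_{\rm cvx}(1,Q)\leqslant K\Big(\frac{\ln^2Q}Q\Big)^{2/3}.$$

*The off-diagonal costs can be taken in $[Q^{-K},Q^K]$. The costs and the post-processing depend on the problem only through the ranking of the prior probabilities.*

The costs force the outputs of a few rare categories to be consecutive integers, up to a translation. These outputs then serve as a graduated scale, on which each other output measures a log-ratio of posterior probabilities. As in [16], the ratios refer to a common baseline category.

## 4 Discussion

Corollary 1 gives one precise meaning to the conjecture of [5]. With about $Q/\sqrt{\ln Q}$ LLW machines, the error of the MLM vanishes and that of the convex combination diverges. Replacing the MLM by a neural network would not lower the order of the number of machines needed. For CS machines the conclusion is reversed: with many machines, the MLM gains only $o(1)$ over a convex combination in the worst case, and a nonlinear combiner is necessary.

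The results concern ideal machines and say nothing about regularized machines trained on a finite sample. They are asymptotic in spirit, and Theorem 1 gives no information for small $Q$. The costs used for (5) may have very large ratios. Finally, we count $Q$-category machines, so that no computational advantage over the bi-class schemes of [11, 16] is claimed.

## 5 Conclusions and open problems

For the estimation of many posterior probabilities by an LEM, the three ideal cost-weighted M-SVMs are strictly ordered on $\mathcal P_Q$. A fixed accuracy requires one WW machine, requires of the order of $Q/\ln Q$ LLW machines, and is out of reach of any number of CS machines.

Two questions remain open. Beyond the threshold of Corollary 1, the bounds (4) and (5) decrease at different speeds, and we do not know the true one. It would also be useful to know the sample size needed to approach Theorem 4 with a trained machine.

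## A Proofs of the main results

### A.1 Proof of Proposition 1

For LLW, let $z_k=h_k+1/(Q-1)$ and $r_k=\sum_yp_yc_{yk}>0$. The risk is $\sum_kr_k(z_k)_+\geqslant r_lQ/(Q-1)$, with equality if and only if $z$ is supported by $l$.

For CS, normalize $(w_kp_k)_k$ into $\pi\in U_Q$. Let $h_l$ be a largest component of $h$, exceeding the next one by $\Delta\geqslant0$. The normalized risk is at least $\pi_l(1-\Delta)_++(1-\pi_l)(1+\Delta)$, with equality if and only if the other components are equal. It remains to minimize over $l$ and $\Delta$. ■

### A.2 Common tools

Several upper bounds use random costs. We then bound the mean divergence for each fixed $p$, for which ties have probability zero. By Fubini's theorem, some draw satisfies the bound on average over $X$ and is almost surely free of ties.

Taking $b_{jk}=0$ and $a_{jk}$ constant, the post-processing can map each vote $l$ to $(1-\lambda)t_l+\lambda u$ and abstention to $u$, for any $\lambda\in(0,1]$. We call this *$\lambda$-smoothing*.

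The next lemma is the classical argument for the add-one estimator.

**Lemma 1** *Let $\Sigma$ be a sum of $n\geqslant0$ independent copies of $Z\geqslant0$. Let $v>0$ and $\mu=\mathbb E\min(Z,v)>0$. Then*

$$\mathbb E\frac1{v+\Sigma}\leqslant\frac1{(n+1)\mu},\qquad\mathbb E\ln(v+\Sigma)\geqslant\ln\big((n+1)\mu\big).$$

**Proof** By truncation, assume that $Z\leqslant v$. With $Z$ independent of $\Sigma$ and $0/0=0$, exchangeability gives $\mu\,\mathbb E\frac1{v+\Sigma}\leqslant\mathbb E\frac Z{Z+\Sigma}\leqslant\frac1{n+1}$. Jensen's inequality gives the second bound. ■

We also express systematic sampling [9] as a linear maximization. Let $G_1,\dots,G_d$ be disjoint sets of categories with union $B$. For $\tau\in(0,1)$, set

$$\ell_{i,\tau}(p)=\sum_{i'<i}\big(\tau p(B)-p(G_1\cup\dots\cup G_{i'})\big).\tag{6}$$

The summands are nonincreasing in $i'$. Hence $\ell_{i,\tau}(p)$ is maximal at the $\tau$-quantile, the first $i$ such that $p(G_1\cup\dots\cup G_i)\geqslant\tau p(B)$. The maximum is nonnegative since $\ell_{1,\tau}=0$.

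Let $\omega$ be uniform on $(0,1)$. The *systematic sample of size $q$* consists of the quantiles of levels $\tau_s=(s-\omega)/q$, $1\leqslant s\leqslant q$. It maximizes the linear form $\sum_s\ell_{i_s,\tau_s}(p)$ over the tuples $i_1\leqslant\dots\leqslant i_q$. The number $\nu_G$ of occurrences of a set $G$ has mean $qp(G)/p(B)$, and is the floor or the ceiling of this mean.

### A.3 Proof of Theorem 1

Let $Q$ be large and $W=\sqrt{\ln Q}$. All the terms $o(1)$ are bounded by functions of $Q$ only. Let $V,V_1,\dots,V_Q$ be independent, with $\mathbb P(V>v)=1/v$ for $v\geqslant1$.

**Lemma 2** *Let $w\in U_Q$ have positive components. Set $I=\{k:w_k<e^{-W/2}\}$, $H=\sum_{k\in I}w_k\ln(1/w_k)$ and $S_k=\sum_{l\neq k}w_lV_l$. Then $w(I)\leqslant2H/W$, and*

$$\forall k\in I,\quad\mathbb E[1/S_k]\leqslant(1+8/W)/H.$$

**Proof** The first claim follows from the definition of $I$. For the second, let

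$$S=\sum_{l\notin I}w_l+\sum_{l\in I\setminus\{k\}}\min(w_lV_l,1),$$

so that $S_k\geqslant S\geqslant1-w_k\geqslant1/2$. For $0<a\leqslant1$, the variable $\min(aV,1)$ has mean $a(1+\ln(1/a))\leqslant1$ and second moment at most $2a$. Thus $M=\mathbb ES\geqslant H$ and $\operatorname{Var}S\leqslant4H/W$. Taking expectations in

$$\frac1S=\frac1M-\frac{S-M}{M^2}+\frac{(S-M)^2}{M^2S}$$

gives $\mathbb E[1/S]\leqslant1/M+2\operatorname{Var}S/M^2\leqslant(1+8/W)/H$. ■

**Proof of (2).** Let $p_k=V_k/\sum_lV_l$. Define the nondecreasing function $\phi$ by $\phi(v)=\ln v$ if $v>e^W$, and $\phi(v)=1/W$ otherwise. Let $\psi(v)=\big(\ln(\ln Q/\phi(v))\big)_+$. Jensen's inequality gives $\sum_kp_k\ln(F_k\phi(V_k)/p_k)\leqslant\ln\sum_kF_k\phi(V_k)$, whence

$$D(p\|F)\geqslant\ln\ln Q-\sum_kp_k\psi(V_k)-\ln\sum_kF_k\phi(V_k).\tag{7}$$

We show that both sums in (7) have mean at most $1+o(1)$.

*First sum.* Since $\psi$ vanishes beyond $Q$ and $\int_0^a\ln(a/s)\,ds=a$,

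$$\mathbb E[V\psi(V)]=\int_0^{\ln Q}\psi(e^s)\,ds\leqslant3W\ln W+\ln Q.$$

Lemma 2 with $w=u$ gives $\mathbb E[1/\sum_{l\neq k}V_l]\leqslant(1+8/W)/(Q\ln Q)$. As $p_k\leqslant V_k/\sum_{l\neq k}V_l$, independence yields $\mathbb E\sum_kp_k\psi(V_k)\leqslant1+o(1)$.

*Second sum.* By linearity, it suffices to consider one machine, with weights normalized so that $w\in U_Q$. Let $\Omega_l=\{w_lV_l>S_l\}$ be the event that it votes for $l$, and $\Omega_0$ the event that it abstains. Whatever the post-processing, its contribution on $\Omega_l$ is a fixed vector $(\alpha_{kl})_k\in U_Q$. We must bound

$$\sum_{l=0}^Q\sum_{k=1}^Q\alpha_{kl}\,\mathbb E[\phi(V_k)\mathbf 1_{\Omega_l}].$$

For $s\geqslant1$, let $f(s)=\mathbb E[\mathbf 1_{V>s}\ln V]=(1+\ln s)/s$. Then $\bar\phi=\mathbb E\phi(V)\leqslant1/W+f(e^W)=o(1)$.

The terms with $l=0$ total at most $\bar\phi$. If $l\geqslant1$ and $k\neq l$, then $\mathbf 1_{\Omega_l}$ is nonincreasing in $V_k$. Chebyshev's association inequality, applied conditionally on the other variables, gives $\mathbb E[\phi(V_k)\mathbf 1_{\Omega_l}]\leqslant\bar\phi\,\mathbb P(\Omega_l)$. These terms also total at most $\bar\phi$.

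At most $e^{W/2}$ indices lie outside $I$, and $S_k/w_k\geqslant1$ for $k\in I$. The terms with $k=l$ therefore total at most

$$\frac1W+e^{W/2}f(e^W)+\sum_{k\in I}\mathbb Ef(S_k/w_k).$$

The first two terms are $o(1)$. Since $1+\ln s\leqslant2\sqrt s$,

$$f(S_k/w_k)\leqslant\frac{w_k\ln(1/w_k)}{S_k}+\frac{2w_k}{\sqrt{S_k}}.$$

If $I$ is not empty, Lemma 2 bounds the last sum by $1+8/W+2w(I)\sqrt{(1+8/W)/H}$. This is $1+o(1)$, because $w(I)\leqslant\sqrt{w(I)}\leqslant\sqrt{2H/W}$.

*Conclusion.* Condition on the event $\sum_lV_l\leqslant Q^2$. The resulting problem belongs to $\mathcal P_Q$. By Markov's inequality for $\sum_l\min(V_l,Q^2)$, this event has probability at least $1-(1+2\ln Q)/Q$. Both sums in (7) are nonnegative, so that their conditional means are still at most $1+o(1)$. Taking expectations in (7) and applying Jensen's inequality proves (2). ■

**Proof of (3).** The $N$ machines are drawn independently, as follows. Let $\tau$ be uniform on $[-W,\ln Q]$ and $\xi_1,\dots,\xi_Q$ uniform on $(0,1)$, all independent of one another and of the $V_k$. Set

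$$w_k=\xi_k+V_k\mathbf 1_{\tau\leqslant\ln V_k\leqslant\tau+W}.$$

Fix $p$ and let $\lambda_k=\ln(1/p_k)$. Introduce $\zeta=\lambda_\kappa+2\ln W-\omega$, where $\kappa$ has law $p$ and $\omega$ is independent and uniform on $[0,W]$. Its survival function $\Phi(s)=\mathbb P(\zeta>s)$ is continuous, so that $\Phi(\zeta)$ is uniform on $[0,1]$.

Fix $k$ and a value of $\tau$ in $I_k=[\lambda_k+2\ln W-W,\lambda_k]$. Let $S=\sum_{l\neq k}p_l(w_l-\xi_l)$, and let $S'$ be this sum without its terms exceeding $W^2$. Then $\mathbb P(S\neq S')\leqslant W^{-2}$. Moreover, $\mathbb E[V\mathbf 1_{\ln V\in A}]$ is at most the length $|A|$ of an interval $A$, so that

$$\mathbb ES'\leqslant\sum_lp_l\,\big|[\tau,\tau+W]\cap(-\infty,\lambda_l+2\ln W]\big|=W\Phi(\tau).$$

The machine votes for $k$ whenever $(1+S)/p_k<V_k\leqslant e^{\tau+W}$. Since $e^{\tau+W}\geqslant W^2/p_k$, this event has probability at least

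$$p_k\Big(\mathbb E\frac1{1+S}-\frac1{W^2}\Big)\geqslant p_k\Big(\frac1{1+W\Phi(\tau)}-\frac2{W^2}\Big)\geqslant\frac{(1-4/W)\,p_k}{1+W\Phi(\tau)}.$$

Let $\mu_k$ be the overall probability of a vote for $k$, and $\gamma_k$ the average of $\ln(1/W+\Phi)$ over $I_k$. If $p_k\geqslant1/Q$, then $I_k\subset[-W,\ln Q]$. Integrating over $\tau\in I_k$ and applying Jensen's inequality gives

$$\ln(p_k/\mu_k)\leqslant\ln\ln Q+\gamma_k+o(1).$$

Use $1/W$-smoothing and equal weights $\Theta_j$. If $n_k$ machines vote for $k$, then, since $N\geqslant QW$,

$$F_k\geqslant\Big(1-\frac1W\Big)\frac{n_k}N+\frac1{QW}\geqslant\Big(1-\frac1W\Big)\frac{n_k+1}N.$$

By Lemma 1, $\mathbb E\ln(p_k/F_k)\leqslant\ln\ln Q+\gamma_k+o(1)$. This also holds if $p_k<1/Q$, since then $p_k/F_k\leqslant W$, while $\gamma_k\geqslant-\ln W$ and $\ln\ln Q=2\ln W$. Finally,

$$\sum_kp_k\gamma_k=\mathbb E\big[\ln(1/W+\Phi(\zeta))\mid\omega\geqslant2\ln W\big].$$

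The integrand is bounded by $\ln W$ in absolute value, and the condition fails with probability $2\ln W/W$. This expectation is thus $\int_0^1\ln(1/W+s)\,ds+o(1)=-1+o(1)$. ■

### A.4 Proof of Theorem 2

**Lemma 3** *For each integer $s\geqslant1$, there is a problem in $\mathcal P_Q$, for which $p$ has a density, such that every set $\mathcal Q\subset U_Q$ with at most $e^s$ elements satisfies*

$$\mathbb E\min_{q\in\mathcal Q}D(p\|q)\geqslant\ln(Q/s)-4.$$

**Proof** Let $\kappa_1,\dots,\kappa_s$ be uniform on $[\![1,Q]\!]$ and $\pi$ uniform on $U_Q$, all independent. With $\delta=2/Q$, set

$$p=\frac{1-\delta}s\sum_it_{\kappa_i}+\frac\delta2(u+\pi).$$

The entropy of $p$ is at most $\ln2+\ln s+\delta\ln Q$. For each $q$, $\mathbb E\prod_i(Qq_{\kappa_i})=1$, so that $\mathbb E\max_{q\in\mathcal Q}\sum_i\ln(Qq_{\kappa_i})\leqslant s$. The smallest cross-entropy thus has mean at least $(1-\delta)(\ln Q-1)$. The claim follows from $1+\ln2+2\delta\ln Q<4$. ■

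**Proof of (4).** Outside ties, a combiner takes at most $Q^N$ values. Lemma 3 with $s=\lceil N\ln Q\rceil\leqslant2N\ln Q$ gives the first bound.

For the second, let $p=(1-1/Q)\pi+u/Q$ with $\pi$ uniform on $U_Q$. Comparing volumes in the first $Q-1$ coordinates gives $\mathbb P(\|p-q\|_1\leqslant\epsilon)\leqslant(3\epsilon)^{Q-1}$ for every $q$. Choose $\epsilon$ such that $Q^N(3\epsilon)^{Q-1}=1/2$. By Pinsker's inequality, the error is at least $\epsilon^2/4\geqslant Q^{-2N/(Q-1)}/72$. ■

**Proof of (5).** Since the error is at most $\ln Q$, we may assume $Q$ large. Set

$$d=\Big\lfloor\frac{\log_2Q}8\Big\rfloor,\quad L=\lceil Q^{3/4}\rceil,\quad Q_1=Q-L,\quad J=\min\Big\{\Big\lceil\frac N2\Big\rceil,\Big\lfloor\frac{Q_1}d\Big\rfloor\Big\},\quad n=N-J.$$

Note that $4^d\leqslant Q^{1/4}$ and $n+1\geqslant\max(J,N/2)$. The proof has four steps.

*1. Reduction to groups.* Let $\mathcal S$ consist of $L$ categories of smallest prior probability, called *spare*. Then $\mathbb E_Xp(\mathcal S)\leqslant L/Q$. Split the other categories uniformly at random into $Jd$ *groups* whose sizes differ by at most one, and arrange the groups into $J$ *blocks* of $d$ groups. For a group or block $A$, let $r_A=p(A)/(1-p(\mathcal S))\geqslant Q^{-2}$.

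Given a distribution $\hat r$ on the groups, set $F_k=1/Q$ for $k\in\mathcal S$, and $F_k=(Q_1/Q)\hat r_G/|G|$ for $k\in G$. This map is a stochastic matrix and can be absorbed in the $A_j$. Since $p_k\leqslant r_G$ for $k\in G$,

$$D(p\|F)\leqslant p(\mathcal S)\ln Q+\ln\frac Q{Q_1}+\sum_Gr_G\ln|G|+D(r\|\hat r).\tag{8}$$

The first two terms have mean $O(Q^{-1/4}\ln Q)$. As $|G|\leqslant2Q_1/(Jd)$, the mean of the third over the random split is

$$\sum_G\frac{|G|}{Q_1}\ln|G|\leqslant\ln\Big(1+\sum_G\frac{|G|(|G|-1)}{Q_1}\Big)\leqslant\ln\Big(\frac{2Q_1}{Jd}-1\Big).\tag{9}$$

*2. The decision rules.* We draw $N$ independent rules of two kinds.

Each block has one *local rule*. It takes a systematic sample of size $d$ among the groups of its block, and returns $v_G=(\nu_G+1)/d$ for each of them. These values sum to $2$.

The other $n$ rules are *global* and use an exponential race [15]. Draw independent standard exponential variables $E_B$ and select the block maximizing $p(B)/E_B$. Since $\min_BE_B/r_B$ is standard exponential and independent of the selected block,

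$$\mathbb P(B\text{ is selected and }E_B>\theta)=r_Be^{-\theta/r_B}\qquad(\theta\geqslant0).\tag{10}$$

Take $\theta=Q^{1/4}/J$. The blocks with $E_B\leqslant\theta$ are *refined*, unless there are more than $\sqrt Q$ of them, in which case none is. Their number is binomial with mean at most $Q^{1/4}$, so that the exception has probability at most $(eQ^{-1/4})^{\sqrt Q}\leqslant Q^{-3}$. The set of refined blocks does not depend on $p$.

The rule takes a systematic sample in the selected block, of size $d$ if the block is refined and of size $1$ otherwise. It returns the empirical distribution $Z$ of this sample, so that $\mathbb EZ_G=r_G$. We set

$$\hat r_G=\frac{v_G+\Sigma_G}{n+2J},\qquad\Sigma_G=\sum_{j=1}^nZ^{(j)}_G.$$

This is a convex combination, with fixed weights, of $N$ distributions, each determined by the outcome of one rule.

*3. Error of the rules.* Condition on the local rules. Suppose first that $G$ lies in a block with $r_B\leqslant Q^{1/8}/J$. When $B$ is selected and refined, $Z_G\leqslant v_G$ by the rounding property of systematic samples. By (10),

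$$\mathbb E\min(Z_G,v_G)\geqslant r_G\big(1-e^{-Q^{1/8}}-Q^{-1}\big).$$

Lemma 1 gives $\mathbb E\ln(v_G+\Sigma_G)\geqslant\ln((n+1)r_G)-O(1/Q)$.

There are at most $dJQ^{-1/8}$ other groups. For them, $v_G\geqslant1/d$ implies $\ln(v_G+\Sigma_G)\geqslant\ln(1+\Sigma_G)-d/(1+\Sigma_G)$. Lemma 1 with $v=1$ gives

$$\mathbb E\ln(v_G+\Sigma_G)\geqslant\ln((n+1)r_G)-\frac d{(n+1)r_G}.$$

Summing with the weights $r_G$ yields

$$\mathbb ED(r\|\hat r)\leqslant\ln\Big(1+\frac{2J}{n+1}\Big)+d^2Q^{-1/8}+O(1/Q).\tag{11}$$

If $J=\lceil N/2\rceil$, the logarithms in (9) and (11) sum to at most $\ln(12Q/(Nd))$. Otherwise, the first is $O(d/Q)$ and the second is at most $\ln(1+4Q/(Nd))$. In both cases, (8) gives the bound (5) for the rules.

*4. Each rule is a limit of LLW machines.* An outcome of a rule is a block together with a nondecreasing tuple of its groups. The rule maximizes lexicographically two linear forms in $p$: first $p(B)/E_B$ (replaced by $0$ for a local rule), then the sum of the forms (6). Call an outcome *pure* if its tuple is constant. There are at most $\sqrt Q\binom{2d-1}d\leqslant L$ other outcomes.

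Attach an outcome to each category. A category belonging to a block used by the rule receives the pure outcome of its group. The outcomes which are not pure go to distinct spare categories. Any remaining category receives an arbitrary outcome. Let $f_k$ and $f'_k$ be the two forms of the outcome attached to $k$. With $\eta>0$ and independent variables $\xi_k$ uniform on $(0,1)$, set

$$s_k(p)=f_k(p)+\eta f'_k(p)+\eta^2\xi_kp_k,\qquad c_{yk}=s_y(t_y)-s_k(t_y).$$

If $y$ lies in no block used by the rule, all the forms $f_k$ and $f'_k$ vanish at $t_y$. Otherwise, those of the other blocks vanish at $t_y$, and every quantile of $t_y$ is the group of $y$. In both cases, $k=y$ maximizes both $f_k(t_y)$ and $f'_k(t_y)$. Hence $c_{yk}\geqslant\eta^2\xi_y>0$ for $k\neq y$, and $(c_{yk})$ is a cost matrix. By Proposition 1, its LLW machine votes for the maximizer of $s_k(p)$.

Fix a draw which satisfies the bound of Step 3 and is almost surely free of ties. For almost every $p$ and all sufficiently small $\eta$, the vote is unique and its attached outcome is the one selected by the rule. Let column $k$ of $A_j$ be the distribution associated with the outcome attached to $k$ (namely $v/2$ or $Z$), composed with the map of Step 1. Use $\eta$-smoothing. Because of the columns of the local rules, $F$ is bounded away from zero, uniformly in $\eta$ and in the outputs. Letting $\eta\to0$, dominated convergence concludes the proof. ■

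### A.5 Proof of Theorem 3

Let $\Lambda=\ln(eQ/N)\geqslant1$.

*Lower bound.* Consider one post-processed machine. Let $\alpha\in U_Q$ be proportional to $(\exp(b_k-a_k/(Q-1)))_k$. Let $l^*$ index its largest component, and let $g^*$ be the post-processed output for the vote $l^*$. For a vote $l\neq l^*$, we have $\alpha_l\leqslant1/2$, so that $g_k\leqslant\alpha_k/(1-\alpha_l)\leqslant2\alpha_k$ for $k\neq l$. Thus every vote $l$ gives $g\leqslant t_l+2\alpha+g^*$ componentwise.

A convex combination consequently satisfies $F\leqslant f+3z$, where $z\in U_Q$ is fixed and $f\in U_Q$ has at most $N$ nonzero components. Rounding $Nf$ upwards shows that $f\leqslant2\hat f$ for some $\hat f\in U_Q$ such that $2N\hat f$ is integral. Hence $F\leqslant5q$, where $q=(2\hat f+3z)/5$ ranges over a set of cardinality at most

$$\binom{Q+2N}{2N}\leqslant\Big(\frac{3eQ}{2N}\Big)^{2N}\leqslant e^{3N\Lambda}.$$

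Apply Lemma 3 with $s=\lceil3N\Lambda\rceil\leqslant4N\Lambda$. The error is at least $\ln(Q/(N\Lambda))-4-\ln20$, and $4+\ln20<7$.

*Upper bound.* Apply (6) to the $Q$ singletons. For $\tau\in(0,1)$, the numbers $c_{yk}=\ell_{y,\tau}(t_y)-\ell_{k,\tau}(t_y)$ form a cost matrix whose machine votes for the $\tau$-quantile of $p$. Thus $N$ machines produce a systematic sample of size $N$. With $1/2$-smoothing and equal weights, $F_k=\nu_k/(2N)+1/(2Q)$.

Let $z=Np_k$. If $\nu_k\geqslant1$, then $\nu_k\geqslant z/2$. Moreover, $\mathbb P(\nu_k=0)=(1-z)_+$. Therefore

$$\mathbb E\ln(p_k/F_k)\leqslant\ln4+(1-z)_+(\Lambda+\ln z)_+.$$

Since $\ln z-z\Lambda\leqslant-1-\ln\Lambda$ and $-z\ln z\leqslant1/e$, the last product is at most $\Lambda-1-\ln\Lambda+1/e$. The result follows from $\ln4+1/e<2$. ■

### A.6 Proof of Theorem 4

We may assume $Q$ large. Let $L=\lceil(Q\ln Q)^{1/3}\rceil$ and $\eta=6\ln Q/L\leqslant1/2$. Let $\sigma_0,\dots,\sigma_L$ be $L+1$ categories of smallest prior probability, and call the others *ordinary*. Set $\Gamma_r=Q^3e^{-\eta r}$ for $0\leqslant r\leqslant L$, and $\Gamma_{L+1}=0$. Give every off-diagonal cost the base value $\eta/(2Q^3)$, and add:

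- $Q^9$ to $c_{\sigma_r\sigma_{r-1}}$ and $Q^6$ to $c_{\sigma_{r-1}\sigma_r}$, for $1\leqslant r\leqslant L$;
- $\Gamma_r-\Gamma_{r+1}$ to $c_{k\sigma_r}$, for $k$ ordinary and $0\leqslant r\leqslant L$;
- $1$ to $c_{\sigma_0k}$, for $k$ ordinary.

Let $h$ be any minimizer of the WW risk. The risk is invariant under a common translation of the components of $h$, as is the post-processing chosen below. We may thus assume that $h_{\sigma_0}=0$.

*1. Outputs of the rare categories.* Translate $h_{\sigma_r},\dots,h_{\sigma_L}$ together, which changes $\Delta=h_{\sigma_r}-h_{\sigma_{r-1}}$. Among the terms of the risk coming from the first item, only

$$Q^9p_{\sigma_r}(1-\Delta)_++Q^6p_{\sigma_{r-1}}(1+\Delta)_+$$

varies. Its slope is at most $Q^6-Q^7$ for $\Delta<1$, and at least $Q^4$ for $\Delta>1$. The remaining costs have row sums at most $2Q^3$, so that the rest of the risk is $2Q^3$-Lipschitz in $\Delta$. Hence $\Delta=1$, and $h_{\sigma_r}=r$ for all $r$.

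*2. Outputs of the ordinary categories.* Let $k$ be ordinary and $z=\eta^{-1}\ln(Q^3p_k/p_{\sigma_0})$. Since $P\in\mathcal P_Q$, we have $z\in[L/6,5L/6]$. Apart from the base costs, the terms involving $h_k$ are

$$p_{\sigma_0}(1+h_k)_++p_k\sum_{r=0}^L(\Gamma_r-\Gamma_{r+1})(1+r-h_k)_+.$$

For $h_k\in(r,r+1)$ and $0\leqslant r\leqslant L$, their slope is $p_{\sigma_0}-p_k\Gamma_r=p_{\sigma_0}(1-e^{\eta(z-r)})$. The base costs change this slope by at most $\eta/(2Q^2)\leqslant\eta p_{\sigma_0}/2$. The total slope is therefore negative for $r=\lfloor z\rfloor-1$ and positive for $r=\lceil z\rceil+1$. By convexity, $|h_k-z|\leqslant2$.

*3. Post-processing.* Take $a_k=\eta$ for all $k$, $b_k=-3\ln Q$ for $k$ ordinary, and $b_{\sigma_r}=-\eta r-\ln Q$. Then $g$ is proportional to the vector $\hat p$ given by $\hat p_k=p_{\sigma_0}e^{\eta h_k+b_k}$. For $k$ ordinary, $|\ln(\hat p_k/p_k)|\leqslant2\eta$. For the other categories, $\hat p_k=p_{\sigma_0}/Q\in[Q^{-3},Q^{-1}]$. Using $\ln s\leqslant s-1$, and $e^s-1-s\leqslant s^2$ for $|s|\leqslant1$, we get

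$$D(p\|g)\leqslant\sum_k\Big(p_k\ln\frac{p_k}{\hat p_k}-p_k+\hat p_k\Big)\leqslant4\eta^2+\sum_{r=0}^L\Big(3p_{\sigma_r}\ln Q+\frac1Q\Big).$$

The mean of the right-hand side is at most $4\eta^2+(L+1)(3\ln Q+1)/Q$, which is $O\big((\ln^2Q/Q)^{2/3}\big)$. ■
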